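# EXPECTED MAXIMUM PRODUCTION FRONTIERS: SHARP TRIMMING RANGES AND SIMULTANEOUS INFERENCE

Claude

*Autonomous unpublished manuscript*

This paper studies the unconditional expected maximum frontier estimator of Daouia, Florens, and Simar (2021) when its trimming order $m$ grows with the sample size $n$. At a fixed input level, under regular variation at the frontier, the estimator is asymptotically normal if and only if $m/n\to0$. It has the Weibull limit of the free disposal hull if and only if $m/n\to\infty$, and we identify the laws in between. Under a second-order condition and with a suitable pilot order, the bias-corrected estimator keeps its Gaussian limit when the tail index is estimated, which answers a question left open by those authors. We then consider a continuously differentiable frontier with positive marginal products, near which the density behaves like a fixed power of the distance to the boundary. Over a rectangle of inputs, the maximal standardized deviation from the partial frontier has a Gumbel limit when $m=o(n/\log^3n)$. When $m\sim\lambda n/\log^3n$ with $\lambda>0$, an explicit shift appears, and it is nonzero for all but one value of the tail index. Under uniform versions of the bias conditions, we obtain an asymptotically exact simultaneous confidence band for the full frontier with an unknown tail index.

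## 1. INTRODUCTION

A production frontier records the largest output $\varphi(x)$ that a technology can deliver from a vector $x$ of $p$ inputs. It is the benchmark against which firms are scored, and it must be recovered from a sample of $n$ production units lying below it. When only monotonicity is imposed, the classical estimator is the Free Disposal Hull (FDH) of Deprins, Simar, and Tulkens (1984). Its value at each $x$ is decided by a single observation. Cazals, Florens, and Simar (2002) therefore replaced the maximum output by the expected maximum of $m$ draws. Daouia, Florens, and Simar (2021), henceforth DFS, introduced an unconditional version $\varphi_m$ of this partial frontier, whose empirical counterpart $\widehat\varphi_m$ is automatically monotone.

To reach the full frontier, $m$ has to grow with $n$. Let $\rho_x$ be the tail index at the frontier point. The theory of DFS leaves three gaps.

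First, their Theorem 4 gives asymptotic normality for $m=O\{(\sqrt n/\log\log n)^{2\rho_x/(3\rho_x+2)}\}$, a range that always ends before $n^{1/3}$. Their Theorem 3 gives a Weibull limit once $m$ exceeds a multiple of $n\log n$. The orders in between are not covered, and the variance is determined only up to a factor $m$.

Second, their Theorem 6, on the bias-corrected estimator, takes $\rho_x$ as known and requires a second-order exponent $\alpha_x>\rho_x+1$. They ask whether it survives the estimation of $\rho_x$.

Third, these results concern one input level at a time. Their functional limit theorem is for fixed $m$, so it gives no band for $\varphi$.

We address all three. Theorem 1 gives the pointwise limit law in every regime, with necessary and sufficient conditions, under regular variation alone. Theorem 2, the main result, extends the Gaussian theory to the maximal deviation over a rectangle of inputs. It assumes a smooth increasing frontier and a power-type density, and it shows that the threshold for the simultaneous approximation is $n/\log^3n$ rather than $n$. Theorem 3 allows an estimated tail index and any $\alpha_x>0$, subject to rate conditions on the trimming orders. It yields both pointwise intervals and a simultaneous band for $\varphi$.

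The closest work on frontiers is that of Daouia, Florens, and Simar (2010, 2012), who obtain Gaussian estimators of $\varphi(x)$ at a fixed $x$ from extreme quantiles and from conditional expected maxima. The 2010 paper allows an unknown tail index, at the price of a larger variance. We do not claim a faster pointwise rate than theirs. For univariate samples, Gaussian limits for averages of subsample maxima are known under heavy tails (Wager, 2014; Daouia, Gijbels, and Stupfler, 2019). Oorschot, Segers, and Zhou (2023) treat all domains of attraction, for location-scale invariant kernels and $m=o(n^{1-\varepsilon})$. Lando and Tedesco (2026) study estimated expected order statistics in integral norms. The Gaussian part of Theorem 1 belongs to this family of results. None of these papers treats a maximum over input levels, and we know of no earlier result of that kind for expected maxima of growing order.

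The proof of Theorem 2 follows the double-sum method of Pickands (1969), which Bickel and Rosenblatt (1973) brought to confidence bands. Its combination with exponential tilting for non-Gaussian fields is found in Chan and Lai (2006), Nardi, Siegmund, and Yakir (2008), and Chan (2009). The role of $\log^3n$ reflects Cramér's classical skewness correction. A feature of the present problem is that the nonlinearity of $\widehat\varphi_m$ contributes at the same order as the skewness, so the shift cannot be read off the influence function. Estimating nuisance parameters from a larger part of the tail, as in Theorem 3, is a familiar device in reduced-bias tail estimation (Caeiro, Gomes, and Pestana, 2005).

Section 2 states the results. Section 3 discusses the admissible trimming orders, Section 4 works out two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. BOUNDARY REGRESSION WITH A GROWING ORDER

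### 2.1. Unconditional *m*-Frontiers

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$, where $Y\le\varphi(X)$ almost surely and $\varphi$ is finite and nondecreasing. Inequalities between vectors are componentwise. Put
$$S(x,y)=\mathbb P(X\le x,\,Y>y),\qquad \widehat S(x,y)=\frac1n\sum_{i=1}^n\mathbb 1(X_i\le x,\,Y_i>y).$$
The partial frontier of DFS and its estimator are
$$\varphi_m(x)=\int_0^\infty\big[1-\{1-S(x,y)\}^m\big]dy,\qquad \widehat\varphi_m(x)=\int_0^\infty\big[1-\{1-\widehat S(x,y)\}^m\big]dy .$$
Write $B_m(x)=\varphi(x)-\varphi_m(x)$. The variance of the influence function of $\widehat\varphi_m(x)$ is
$$\sigma^2(x,m)=2m^2\iint_{0\le y<y'}\{1-S(x,y)\}^m\{1-S(x,y')\}^{m-1}S(x,y')\,dy\,dy'. \tag{1}$$
Let $\widehat\sigma^2(x,m)$ be the same expression with $\widehat S$ in place of $S$, and set
$$T_n(x)=\frac{\sqrt n}{\sigma(x,m)}\{\widehat\varphi_m(x)-\varphi_m(x)\}.$$
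Throughout, $m=m_n\to\infty$. The limit laws involve the following functions of $\gamma>0$:
$$r_j(\gamma)=\frac{\Gamma(1+j\gamma)}{j^{j\gamma}\,\Gamma(1+\gamma)^j},\qquad v(\gamma)=\gamma\{1-r_2(\gamma)\},\qquad \kappa(\gamma)=-\frac{3\gamma^2\{1-2r_2(\gamma)+r_3(\gamma)\}}{v(\gamma)^{3/2}}. \tag{2}$$

### 2.2. Pointwise Limit Laws

**Condition $\mathcal R(\rho_x)$:** We have $\varphi(x)>0$, and $t\mapsto S(x,\varphi(x)-t)$ is positive and regularly varying at zero with index $\rho_x>0$.

This is the necessary and sufficient condition for the FDH estimator to have a nondegenerate limit (Daouia et al., 2010, Thm. 2.1). It is weaker than the condition $S(x,\varphi(x)-t)\sim\ell_xt^{\rho_x}$ used by DFS. Put $\gamma=1/\rho_x$, and choose $b_n=b_n(x)$ such that $nS(x,\varphi(x)-b_nt)\to t^{\rho_x}$ for all $t>0$. Under the condition of DFS, one can take $b_n=(n\ell_x)^{-\gamma}$. Let $\Theta_1<\Theta_2<\cdots$ be the arrival times of a unit Poisson process.

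**THEOREM 1.** *Assume $\mathcal R(\rho_x)$ and $m\to\infty$.*

(i) *We have $B_m(x)\sim\Gamma(1+\gamma)b_m$ and $\sigma^2(x,m)\sim v(\gamma)\,m\,B_m^2(x)$.*

(ii) *If $m/n\to0$, then $T_n(x)\xrightarrow{\mathcal L}\mathcal N(0,1)$ and $\widehat\sigma(x,m)/\sigma(x,m)\xrightarrow{p}1$. If $m/n\not\to0$, no deterministic centering and scaling of $\widehat\varphi_m(x)$ converges to $\mathcal N(0,1)$.*

(iii) *If $m/n\to d\in(0,\infty]$, then*
$$b_n^{-1}\{\varphi(x)-\widehat\varphi_m(x)\}\xrightarrow{\mathcal L}W_d:=(1-e^{-d})\sum_{i\ge1}e^{-d(i-1)}\Theta_i^{\gamma},$$
*with $W_\infty=\Theta_1^\gamma$. The left-hand side converges to the Weibull$(1,\rho_x)$ law of $W_\infty$ if and only if $m/n\to\infty$.*

Part (i) shows that the lower variance bound in Theorem 4(ii) of DFS has the right order, and it supplies the constant.

### 2.3. Maximal Deviation over a Set of Inputs

Let $\mathcal X\subset(0,\infty)^p$ be a compact rectangle with nonempty interior. We use a uniform version of the density model of Park, Simar, and Weiner (2000) and Daouia et al. (2010, Rem. 2.2).

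**Condition $\mathcal U(\rho)$:** On an open set $\mathcal O\supset\mathcal X$, the frontier $\varphi$ is positive and continuously differentiable, with $\partial_j\varphi>0$ for every $j$. For some $t_0>0$, the law of $(X,Y)$ has a density $f$ on $\{x\in\mathcal O,\ y>\varphi(x)-t_0\}$, and
$$f(x,\varphi(x)-t)=f_0(x)\,t^{\beta}\{1+o(1)\}\quad\text{as }t\downarrow0,$$
uniformly on $\mathcal O$. Here $f_0$ is continuous and positive, $\beta>-1$, and $\rho=p+1+\beta$.

A density with a jump at the frontier corresponds to $\rho=p+1$. No rate is imposed on the $o(1)$ term. The condition implies $S(x,\varphi(x)-t)\sim\ell_xt^\rho$, with
$$\ell_x=\frac{f_0(x)\,\Gamma(1+\beta)}{\Gamma(1+\rho)\prod_j\partial_j\varphi(x)}.$$
With $\gamma=1/\rho$, define
$$c_j(x)=\frac{(1-2^{-\gamma})\,\ell_x^{\gamma}\,\partial_j\varphi(x)}{v(\gamma)\,\Gamma(1+\gamma)},\qquad V_m=m^{p\gamma}\int_{\mathcal X}\prod_{j=1}^pc_j(x)\,dx,$$
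and let $u_m=U(V_m)$, where
$$U(V)=\sqrt{2\log V}+\frac{(2p-1)\log(2\log V)-\log(2\pi)}{2\sqrt{2\log V}}.$$

**THEOREM 2.** *Assume $\mathcal U(\rho)$, $m\to\infty$ and $m(\log n)^3/n\to\lambda\in[0,\infty)$. Put*
$$\mu=\tfrac16\,\kappa(\gamma)\,(2p\gamma)^{3/2}\sqrt\lambda .$$

(i) *For all real $s_+$ and $s_-$,*
$$\mathbb P\Big(\sup_{\mathcal X}T_n\le u_m+\frac{s_+}{u_m},\ \ \sup_{\mathcal X}(-T_n)\le u_m+\frac{s_-}{u_m}\Big)\longrightarrow\exp\big(-e^{\mu-s_+}-e^{-\mu-s_-}\big).$$

(ii) *If $\lambda=0$, then (i) also holds with $\widehat\sigma(x,m)$ in place of $\sigma(x,m)$.*

(iii) *The equation $\kappa(1/\rho)=0$ has exactly one positive solution $\rho_0$, and $5<\rho_0<6$.*

For $\tau\in(0,1)$, let $s_\tau=-\log(-\frac12\log\tau)$. Part (i) gives
$$\mathbb P\Big(\sup_{\mathcal X}|T_n|\le u_m+s_\tau/u_m\Big)\longrightarrow\tau^{\cosh\mu}.$$
The nominal level is thus attained when $m=o(n/\log^3n)$. Unless $\rho=\rho_0$, the limiting coverage is strictly below $\tau$ for every $\lambda>0$, so the $o$ cannot be replaced by $O$. Since $\rho_0$ is not an integer, this applies in every dimension when the density jumps at the frontier.

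### 2.4. Bias-Corrected Estimator of $\varphi$ with an Unknown Tail Index

Fix an integer $a\ge2$ and a pilot order $\tilde m=\tilde m_n$. Evaluate the tail index estimator (14) of DFS at the pilot order:
$$\widehat\gamma_x=\frac1{\widehat\rho_x}=\frac1{\log a}\log\frac{\widehat\varphi_{a\tilde m}(x)-\widehat\varphi_{\tilde m}(x)}{\widehat\varphi_{a^2\tilde m}(x)-\widehat\varphi_{a\tilde m}(x)}.$$
Substituting it for $1/\rho_x$ in their equations (17) and (18) gives
$$\widetilde\varphi_m(x)=\widehat\varphi_m(x)+\widehat B_m(x),\qquad \widehat B_m(x)=\Big(\frac{\tilde m}{m}\Big)^{\widehat\gamma_x}\,\frac{\widehat\varphi_{a\tilde m}(x)-\widehat\varphi_{\tilde m}(x)}{1-a^{-\widehat\gamma_x}} .$$
To estimate $V_m$, let $\mathbf e_j$ be the $j$th unit vector and put
$$\widehat V=\int_{\mathcal X}\prod_{j=1}^p\frac{(1-2^{-\widehat\gamma_x})\{\widehat\varphi_m(x+\mathbf e_j/\log m)-\widehat\varphi_m(x)\}\log m}{v(\widehat\gamma_x)\,\widehat B_m(x)}\,dx,\qquad \widehat u=U(\widehat V).$$
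Under the relevant conditions below, these quantities are well defined with probability tending to one.

**Condition $\mathcal B(\alpha)$:** For some $\ell_x>0$ and $\alpha>0$,
$$B_m(x)=(m\ell_x)^{-\gamma}\,\Gamma(1+\gamma)\{1+O(m^{-\alpha\gamma})\}.$$

This is the second-order condition of DFS, with $O$ in place of $o$. It holds if $S(x,\varphi(x)-t)=\ell_xt^{\rho_x}\{1+O(t^\alpha)\}$ with $\alpha\le\rho_x$. Indeed, $(1-S)^m$ then differs from $\exp(-m\ell_xt^{\rho_x})$ by $O\{mt^{\rho_x+\alpha}\exp(-cmt^{\rho_x})\}$ for some $c>0$.

**THEOREM 3.** *Let $\tilde m\to\infty$ and $\tilde m/m\to0$.*

(i) *Assume $\mathcal R(\rho_x)$ and $\mathcal B(\alpha)$. If $m/n\to0$ and*
$$\sqrt{n/m}\;\tilde m^{-\alpha\gamma}\log(m/\tilde m)\to0, \tag{3}$$
*then*
$$\frac{\sqrt n}{\sigma(x,m)}\{\widetilde\varphi_m(x)-\varphi(x)\}\xrightarrow{\mathcal L}\mathcal N(0,1).$$
*The same holds with $\widehat\sigma(x,m)$ in place of $\sigma(x,m)$.*

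(ii) *Assume $\mathcal U(\rho)$, and that $\mathcal B(\alpha)$ holds uniformly on $\mathcal X$. If $m(\log n)^3/n\to0$ and*
$$\Big\{\sqrt{\tilde m/m}\,\log n+\sqrt{(n/m)\log n}\;\tilde m^{-\alpha\gamma}\Big\}\log(m/\tilde m)\to0, \tag{4}$$
*then, for every $\tau\in(0,1)$,*
$$\mathbb P\Big(|\widetilde\varphi_m(x)-\varphi(x)|\le\frac{\widehat\sigma(x,m)}{\sqrt n}\Big(\widehat u+\frac{s_\tau}{\widehat u}\Big)\ \text{ for all }x\in\mathcal X\Big)\longrightarrow\tau .$$

Part (i) has the same normalization and limit as Theorem 6 of DFS. It dispenses with the knowledge of $\rho_x$, the restriction $\alpha_x>\rho_x+1$, the requirement $\tilde m=o(\sqrt m)$, and their upper bound on $m$.

## 3. ADMISSIBLE TRIMMING ORDERS

Suppose that $m\sim n^{a_1}$ and $\tilde m\sim n^{a_2}$, with $0<a_2<a_1<1$. Both (3) and (4) hold when $a_1+2\alpha\gamma a_2>1$. A suitable pilot order therefore exists for every $a_1\in(\rho/(\rho+2\alpha),1)$. The standard error is of order $m^{1/2-1/\rho}n^{-1/2}$, and the band is wider by a factor of order $\sqrt{\log n}$.

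The enlarged range also contains choices that involve neither $\rho$ nor $\alpha$. For instance, $m\sim n/\log^4n$ and $\tilde m\sim n/\log^7n$ satisfy all the rate conditions of Theorem 3, for every $\rho$ and every $\alpha>0$. This is an asymptotic statement, not a recommendation for moderate samples.

## 4. ILLUSTRATIONS

Consider the two designs used by DFS, with $\mathcal X=[x_0,x_1]\subset(0,1)$. Both satisfy $\mathcal U(2)$, so that
$$\sigma^2(x,m)\to\frac{\pi-2}{8\ell_x},\qquad \kappa(1/2)\approx-0.913,\qquad \mu\approx-0.152\sqrt\lambda .$$
The Gaussian range of DFS ends before $n^{1/4}$ in both.

**Example 1.** Let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$. Then $S(x,x-t)=t^2$ and $V_m\approx1.819\sqrt m\,(x_1-x_0)$. Moreover,
$$B_m(x)=\frac{\sqrt\pi}{2\sqrt m}\Big\{1-\frac3{8m}+O(m^{-2})\Big\},$$
so the best second-order exponent is $\alpha=2$.

**Example 2.** Let $Y=\sqrt X\,e^{-E}$, where $X$ is uniform on $[0,1]$ and $E$ is an independent exponential variable with mean $1/3$. Then $S(x,\sqrt x-t)=3t^2-2t^3/\sqrt x$ and $V_m\approx1.819\sqrt{3m}\,(\sqrt{x_1}-\sqrt{x_0})$. Moreover,
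$$B_m(x)=\frac{\sqrt\pi}{2\sqrt{3m}}+\frac1{9m\sqrt x}+O(m^{-3/2}),$$
so the best exponent is $\alpha=1$.

Neither design meets the requirement $\alpha_x>3$ of Theorem 6 in DFS. Theorem 3 covers both.

## 5. CONCLUSION

Under regular variation, the pointwise Gaussian range of the unconditional expected maximum frontier is exactly $m=o(n)$. Under Condition $\mathcal U(\rho)$, the simultaneous approximation holds for $m=o(n/\log^3n)$ and, unless $\rho=\rho_0$, fails at that threshold. With the second-order and rate conditions of Theorem 3, both forms of inference extend to the full frontier without knowledge of the tail index. We have not treated the maximal deviation when $m(\log n)^3/n\to\infty$, bands under a tail index that varies with $x$, or the data-driven choice of $m$ and $\tilde m$.

## REFERENCES

Arratia, R., L. Goldstein & L. Gordon (1989) Two moments suffice for Poisson approximations: The Chen–Stein method. *Annals of Probability* 17, 9–25.

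Bickel, P.J. & M. Rosenblatt (1973) On some global measures of the deviations of density function estimates. *Annals of Statistics* 1, 1071–1095.

Caeiro, F., M.I. Gomes & D. Pestana (2005) Direct reduction of bias of the classical Hill estimator. *Revstat* 3, 113–136.

Cazals, C., J.P. Florens & L. Simar (2002) Nonparametric frontier estimation: A robust approach. *Journal of Econometrics* 106, 1–25.

Chan, H.P. (2009) Maxima of moving sums in a Poisson random field. *Advances in Applied Probability* 41, 647–663.

Chan, H.P. & T.L. Lai (2006) Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Annals of Probability* 34, 80–121.

Daouia, A., J.P. Florens & L. Simar (2010) Frontier estimation and extreme value theory. *Bernoulli* 16, 1039–1063.

Daouia, A., J.P. Florens & L. Simar (2012) Regularization of nonparametric frontier estimators. *Journal of Econometrics* 168, 285–299.

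Daouia, A., J.P. Florens & L. Simar (2021) Robustified expected maximum production frontiers. *Econometric Theory* 37, 346–387.

Daouia, A., I. Gijbels & G. Stupfler (2019) Extremiles: A new perspective on asymmetric least squares. *Journal of the American Statistical Association* 114, 1366–1381.

Deprins, D., L. Simar & H. Tulkens (1984) Measuring labor inefficiency in post offices. In M. Marchand, P. Pestieau & H. Tulkens (eds.), *The Performance of Public Enterprises*, pp. 243–267. North-Holland.

Khoshnevisan, D. (2002) *Multiparameter Processes*. Springer.

Lando, T. & L. Tedesco (2026) Nonparametric inference based on expected order statistics. arXiv:2605.25897.

Leadbetter, M.R., G. Lindgren & H. Rootzén (1983) *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Nardi, Y., D.O. Siegmund & B. Yakir (2008) The distribution of maxima of approximately Gaussian random fields. *Annals of Statistics* 36, 1375–1403.

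Oorschot, J., J. Segers & C. Zhou (2023) Tail inference using extreme U-statistics. *Electronic Journal of Statistics* 17, 1113–1159.

Park, B.U., L. Simar & C. Weiner (2000) The FDH estimator for productivity efficiency scores: Asymptotic properties. *Econometric Theory* 16, 855–877.

Pickands, J. (1969) Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society* 145, 51–73.

Wager, S. (2014) Subsampling extremes: From block maxima to smooth tail estimation. *Journal of Multivariate Analysis* 130, 335–353.

## Appendix: Proofs

Write $k=n/m$, $\Lambda=mS$, $\widehat\Lambda=m\widehat S$ and $v=v(\gamma)$, and let $|\cdot|$ be the maximum norm. The positive constants $c$ and $C$ may change from line to line, and inequalities hold for large $n$. Under $\mathcal U(\rho)$, all estimates are uniform over a fixed compact rectangle $\mathcal X'\subset\mathcal O$ containing $\mathcal X$ in its interior.

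Let $G_1,G_2,G_3$ be independent Gamma variables with shape $\gamma$ and scale one, and put
$$\kappa_1=v^{-3/2}\,\mathbb E(G_1\wedge G_2\wedge G_3),\qquad \kappa_2=v^{-3/2}\,\mathbb E\{(G_1\wedge G_2)(G_1\wedge G_3)\}.$$

**LEMMA A.1.** *We have $\mathbb E(G_1\wedge G_2)=v$ and $\kappa_1-3\kappa_2=\kappa(\gamma)$. Moreover, Theorem 2(iii) holds.*

**Proof.** Let $f_\gamma$ and $\bar F$ be the Gamma density and survival function. The function $w(s)=sf_\gamma(s)$ satisfies $w'=(\gamma-s)f_\gamma$. Put
$$A_2=\int wf_\gamma=\frac{\gamma r_2}2,\qquad A_3=\int w^2f_\gamma=\frac{\gamma^2r_3}3,\qquad M_3=\mathbb E(G_1\wedge G_2\wedge G_3)=3\int w\bar F^2 .$$
We have $\mathbb E(s\wedge G_2)=\gamma-J(s)$, where $J=w-(s-\gamma)\bar F$. Integration by parts gives
$$\int(s-\gamma)f_\gamma\bar F=-A_2,\qquad \int(s-\gamma)wf_\gamma\bar F=-\frac{A_3}2,\qquad \int(s-\gamma)^2f_\gamma\bar F^2=\frac{M_3}3+A_3 .$$
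Hence $\mathbb EJ(G_1)=2A_2$ and $\mathbb EJ(G_1)^2=3A_3+M_3/3$. It follows that $\mathbb E(G_1\wedge G_2)=\gamma-2A_2=v$ and
$$v^{3/2}(\kappa_1-3\kappa_2)=-3(\gamma^2-4\gamma A_2+3A_3)=-3\gamma^2\eta(\gamma),\qquad \eta:=1-2r_2+r_3 .$$

By Gauss's multiplication formula, $r_j(\gamma)=\int_0^1s^\gamma\pi_j(s)\,ds$ for $j=2,3$. Here $\pi_2$ is the Beta$(\frac12,\frac12)$ density, and $\pi_3$ is the density of the product of independent Beta$(\frac13,\frac23)$ and Beta$(\frac23,\frac13)$ variables. The ratio
$$\frac{\pi_3(s)}{\pi_2(s)}\propto s^{-1/6}(1-s)^{1/2}\int_0^1\{s+(1-s)t\}^{-1/3}t^{-1/3}(1-t)^{-2/3}dt$$
decreases strictly from $\infty$ to $0$. So $(\pi_3-2\pi_2)\log s$ changes sign once, from negative to positive, at some $s_0\in(0,1)$. Consequently
$$s_0^{-\gamma}\eta'(\gamma)=\int_0^1(s/s_0)^\gamma(\pi_3-2\pi_2)\log s\,ds$$
is strictly increasing in $\gamma$. Since $\eta(0)=0$, Rolle's theorem allows at most one positive zero of $\eta$. Evaluating (2) gives $\eta(1/6)\approx-0.0062$ and $\eta(1/5)\approx0.0019$, which locates that zero. ■

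**LEMMA A.2.** *Assume $\mathcal U(\rho)$. For small $t$, the event $\{X\le x,\,Y>\varphi(x)-t\}$ implies $|X-x|\le Ct$ almost surely. Near the frontier, $S$ is absolutely continuous in $x_j$, with a derivative $S_j$ that vanishes for $y\ge\varphi(x)$. As $t\downarrow0$,*
$$S(x,\varphi(x)-t)\sim\ell_xt^\rho,\qquad S_j(x,\varphi(x)-t)\sim\rho\,\ell_x\,\partial_j\varphi(x)\,t^{\rho-1}. \tag{A.1}$$

**Proof.** If $X\le x$ and $X_j<x_j-Ct$, then $Y\le\varphi(x-Ct\mathbf e_j)\le\varphi(x)-t$ for $C$ large. This proves the first claim.

In the integral of $f$ over the event, substitute $X_j=x_j-tw_j/\partial_j\varphi(x)$ and $Y=\varphi(X)-tw_0$. Since $\varphi$ is $C^1$, the domain is squeezed between the simplices $\{w\ge0,\ w_0+\dots+w_p<1\pm o(1)\}$. The integral of $w_0^\beta$ over the unit simplex is $\Gamma(1+\beta)/\Gamma(1+\rho)$, which gives the first equivalence.

By Fubini's theorem, $S_j$ is the integral of $f$ over the face $X_j=x_j$ of the same set. The same substitution, with one variable fewer, gives the second equivalence. ■

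**LEMMA A.3.** *Assume $\mathcal R(\rho_x)$. For each $c>0$, $\int_0^{\varphi(x)}e^{-c\Lambda(x,y)}dy=O(b_m)$. For continuous $\chi$ of polynomial growth and $j\le3$,*
$$\int_{[0,\varphi(x)]^j}\chi\big(\Lambda(x,y_1),\dots,\Lambda(x,y_j)\big)\prod_{i=1}^j\frac{\{1-S(x,y_i)\}^{m-1}dy_i}{\Gamma(1+\gamma)\,b_m}\longrightarrow\mathbb E\chi(G_1,\dots,G_j). \tag{A.2}$$
*Under $\mathcal U(\rho)$, both statements are uniform in $x$, with $b_m=(m\ell_x)^{-\gamma}$.*

**Proof.** Put $y=\varphi(x)-b_mt$. Then $\Lambda\to t^{\rho_x}$, and Potter's bounds give $\Lambda\ge ct^{\rho_x/2}$ for $1\le t\le\varphi(x)/b_m$. Also $(1-S)^{m-1}\le e^{-\Lambda/2}$, so dominated convergence applies. The map $t\mapsto t^{\rho_x}$ carries $e^{-t^{\rho_x}}dt/\Gamma(1+\gamma)$ to the law of $G_1$. Under $\mathcal U(\rho)$, (A.1) allows the same argument along any sequence of points $x$. ■

Lemmas A.1 and A.3 prove Theorem 1(i), since $B_m=\int_0^{\varphi(x)}(1-S)^mdy$ and, with primes denoting evaluation at $y'$,
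$$\frac{\sigma^2(x,m)}m=\iint(1-S)^{m-1}(1-S')^{m-1}\Big(\Lambda\wedge\Lambda'-\frac{\Lambda\Lambda'}m\Big)dy\,dy'. \tag{A.3}$$

Next, define
$$\Delta_m(x)=\sup_{y\ge0}\frac{|\widehat\Lambda(x,y)-\Lambda(x,y)|}{1+\Lambda(x,y)}.$$

**LEMMA A.4.** (a) *For fixed $x$, $\Delta_m(x)=O_p(k^{-1/2})$. If $\log n=o(k)$, then $\sup_x\Delta_m(x)\le C\sqrt{(\log n)/k}$ with probability tending to one.*

(b) *Assume $\mathcal R(\rho_x)$. On the event $\Delta_m=\Delta_m(x)\le1/2$,*
$$\widehat\varphi_m(x)-\varphi_m(x)=\int(1-S)^{m-1}\Big\{(\widehat\Lambda-\Lambda)-\tfrac12(\widehat\Lambda-\Lambda)^2\Big\}dy+O\big\{b_m(\Delta_m^3+\Delta_m^2/m)\big\}, \tag{A.4}$$
$$\widehat\varphi_m(x)-\varphi_m(x)=O(b_m\Delta_m),\qquad \widehat\sigma^2(x,m)/\sigma^2(x,m)=1+O(\Delta_m). \tag{A.5}$$
*These bounds are uniform in $x$ under $\mathcal U(\rho)$.*

**Proof.** (a) For fixed $x$, $\widehat S(x,\cdot)$ is distributed as a uniform empirical distribution function $\mathbb U_n$ evaluated at $S(x,\cdot)$. Apply the maximal inequality $\mathbb E\sup_{s\le s'}|\mathbb U_n(s)-s|^2\le Cs'/n$ with $s'=2^j/m$, and sum over $j\ge0$. This gives $\mathbb E\Delta_m^2\le Ck^{-1}\sum_j2^{-j}$.

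Using marginal quantiles, the sets $A=\{X\le x,Y>y\}$ can be covered by $O(n^{p+1})$ brackets $A_-\subset A\subset A_+$ with $\mathbb P(A_+\setminus A_-)\le1/n$. Bernstein's inequality and a union bound give
$$|\widehat S-S|\le C\{\sqrt{S(\log n)/n}+(\log n)/n\}$$
for all $(x,y)$, with probability tending to one. Multiply by $m$.

(b) Every number between $\Lambda$ and $\widehat\Lambda$ lies in $[(\Lambda-1)/2,\,2\Lambda+1]$. For $m\ge6$, the first three derivatives of $s\mapsto(1-s/m)^m$ on $[0,m]$ are bounded by $e^{-s/2}$. The second derivative differs from $(1-s/m)^{m-1}$ by at most $(1+s)e^{-s/2}/m$. Taylor's formula and Lemma A.3 give (A.4) and the first part of (A.5).

By the mean value theorem, replacing $S$ by $\widehat S$ changes each of $(1-S)^m$ and $mS(1-S)^{m-1}$ by $O(\Delta_me^{-\Lambda/5})$. By (1), $\widehat\sigma^2-\sigma^2=O(mb_m^2\Delta_m)$, which completes the proof. ■

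**Proof of Theorem 1.** Part (i) was proved above. Let $m/n\to0$. By Lemma A.4,
$$T_n(x)=\frac{\sqrt n}{\sigma(x,m)}\int(1-S)^{m-1}(\widehat\Lambda-\Lambda)\,dy+O_p(k^{-1/2}).$$
The leading term has variance one by (A.3). It is a sum of independent centered variables bounded by $mB_{m-1}/(\sigma\sqrt n)=O(k^{-1/2})$, so it is asymptotically standard normal. Consistency of $\widehat\sigma$ follows from (A.5).

Now let $m/n\to d\in(0,\infty]$, and put $\mathcal P_n(t)=n\widehat S(x,\varphi(x)-b_nt)$. Then
$$b_n^{-1}\{\varphi(x)-\widehat\varphi_m(x)\}=\int_0^{\varphi(x)/b_n}\{1-\mathcal P_n(t)/n\}^mdt .$$
Represent the sample by uniform variables, and use Skorokhod's theorem so that $n$ times their $i$th order statistic converges almost surely to $\Theta_i$ for each $i$. For almost every $t$, we then have $\mathcal P_n(t)\to\mathcal P(t):=\#\{i:\Theta_i^\gamma<t\}$. The integrand therefore converges boundedly to $e^{-d\mathcal P(t)}$, read as $\mathbb 1\{\mathcal P(t)=0\}$ if $d=\infty$.

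Choose $d'\in(0,d)$. For $t\ge1$, the expectation of the integrand is at most
$$\mathbb Ee^{-d'\mathcal P_n(t)}\le\exp\{-(1-e^{-d'})\,nS(x,\varphi(x)-b_nt)\}\le\exp(-ct^{\rho_x/2}).$$
Large values of $t$ are thus uniformly negligible. The integral converges in law to $\int_0^\infty e^{-d\mathcal P(t)}dt$, which equals $W_d$ by summation by parts.

If $m/n\not\to0$, this limit holds along a subsequence. Since $W_d$ is nondegenerate and nonnegative, the convergence of types theorem excludes a normal limit.

If $m/n\not\to\infty$, then $m/n\to d<\infty$ along a subsequence. When $d>0$, we have $W_d>W_\infty$ almost surely, so the two laws differ. When $d=0$, (A.5) gives $\varphi(x)-\widehat\varphi_m(x)=B_m\{1+o_p(1)\}$, and $B_m/b_n\to\infty$. The Weibull limit fails in both cases. ■

We now prepare the proof of Theorem 2, whose assumptions are in force until that proof ends. Write
$$h=m^{-\gamma},\qquad u=u_m,\qquad q=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}.$$
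Then
$$u^2\sim2p\gamma\log m,\qquad V_mu^{2p}q\to1,\qquad u^3/\sqrt k\to\theta:=(2p\gamma)^{3/2}\sqrt\lambda . \tag{A.6}$$
Also $k\ge c\log^3n$, and $h\ge1/m$ because $\rho>1$.

Let $\nu$ be $n$ times the law of $(X,Y)$. Write $\nu\xi=\int\xi\,d\nu$ and $\|\xi\|^2=\nu\xi^2$. For $y\ge0$, define
$$\omega_z(y)=\varsigma_z^{-1}\big[\{1-S(z,y)\}^{m-1}-m^{-2}\big]_+,\qquad \xi_z(X,Y)=k^{-1/2}\,\mathbb 1(X\le z)\int_0^Y\omega_z(y)\,dy,$$
where $\varsigma_z>0$ is chosen so that
$$\|\xi_z\|^2=\iint\omega_z(y)\,\omega_z(y')\,\Lambda(z,y\vee y')\,dy\,dy'=1 .$$
Subtracting $m^{-2}$ serves only to localize the kernel. Put $K_z(y)=\int\omega_z(y')\Lambda(z,y\vee y')\,dy'$ and, for $z\ge x$,
$$\xi_{x,z}(X,Y)=k^{-1/2}\,\mathbb 1(X\le z,\ X\not\le x)\int_0^Y\omega_x(y)\,dy .$$

**LEMMA A.5.** (a) *We have $\vartheta_z:=\sqrt m\,\varsigma_z/\sigma(z,m)=1+O(m^{-1/2})$, $0\le\xi_z\le Ck^{-1/2}$ and $K_z\le C$. Moreover, $\sqrt k\,\nu\xi_z^3\to\kappa_1$ and $\int\omega_zK_z^2\,dy\to\kappa_2$.*

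(b) *Let $|z-x|=\delta h\le h$ and $|\bar x-x|\le h$. With integrals over $0\le y\le\varphi(\bar x)$,*
$$\int\omega_z\{1+\Lambda(\bar x,y)\}^2dy\le C,\qquad \int|\omega_z-\omega_x|\{1+\Lambda(\bar x,y)\}^2dy\le C\delta .$$

(c) *If in addition $z\ge x$, then $\nu|\xi_z-\xi_x|\le C\delta\sqrt k$. As $m\to\infty$ and $\delta\to0$, both $\|\xi_{x,z}\|^2$ and $\|\xi_z-\xi_x\|^2$ equal*
$$\frac2h\sum_jc_j(x)(z_j-x_j)+o(\delta).$$

(d) *For all $x$ and $x'$, $\|\xi_x-\xi_{x'}\|^2\ge c\min(1,|x-x'|/h)$.*

**Proof.** (a) By Minkowski's inequality, subtracting $m^{-2}$ changes $\varsigma_z$ by at most $m^{-2}\int\sqrt\Lambda\,dy=O(m^{-3/2})$. The last term in (A.3) contributes $O(h^2/m)$. Since $\sigma(z,m)/\sqrt m\asymp h\ge1/m$, the bound on $\vartheta_z$ follows. The other claims follow from Lemma A.3, because
$$\varsigma_z\sim\sqrt v\,\Gamma(1+\gamma)\,b_m(z),\qquad \sqrt k\,\nu\xi_z^3=\iiint\omega_z(y_1)\omega_z(y_2)\omega_z(y_3)\min_i\Lambda(z,y_i)\,dy_1dy_2dy_3 .$$

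(b) Put $t=(\varphi(x)-y)/h$, and let $z$ be any point within $h$ of $x$. For $t<-C$, we have $\Lambda(z,y)=0$. For $t\ge-C$, (A.1) and monotonicity give
$$c|t|-C\le\Lambda(z,y)\le C(1+|t|)^\rho .$$
In particular, $\omega_z(y)=0$ for $t>C\log m$. In the range $-C\le t\le C\log m$, integrating $S_j$ along coordinate segments gives
$$|\Lambda(z,y)-\Lambda(x,y)|\le C\delta(1+|t|)^{\rho-1}. \tag{A.7}$$
By the mean value theorem, the bracket in $\omega_z$ differs from the one in $\omega_x$ by $O(\delta e^{-c|t|})$. Together with (A.7), this gives $|\varsigma_z^2-\varsigma_x^2|\le C\delta h^2$. Hence, for $t\ge-C$,
$$\omega_z\le Ch^{-1}e^{-c|t|},\qquad |\omega_z-\omega_x|\le C\delta h^{-1}e^{-c|t|},$$
and (b) follows.

(c) We have
$$\xi_z-\xi_x=\xi_{x,z}+k^{-1/2}\,\mathbb 1(X\le z)\int_0^Y(\omega_z-\omega_x)\,dy. \tag{A.8}$$
By (b), the last term has $L^1(\nu)$ norm $O(\delta\sqrt k)$ and $L^2(\nu)$ norm $O(\delta)$. By (A.7), $\nu\xi_{x,z}\le C\delta\sqrt k$. Furthermore,
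$$\|\xi_{x,z}\|^2=\iint\omega_x(y)\,\omega_x(y')\{\Lambda(z,y\vee y')-\Lambda(x,y\vee y')\}\,dy\,dy'.$$
At $y=\varphi(x)-b_mt$, with $b_m=b_m(x)$, (A.1) yields
$$\Lambda(z,y)-\Lambda(x,y)=\rho\,t_+^{\rho-1}\,\nabla\varphi(x)\cdot(z-x)/b_m+o(\delta),$$
while $b_m\omega_x(y)\to e^{-t_+^\rho}/\{\sqrt v\,\Gamma(1+\gamma)\}$. The bounds in the proof of (b) justify dominated convergence. Finally,
$$\int_0^\infty\!\!\int_0^\infty e^{-s^\rho-t^\rho}\rho(s\wedge t)^{\rho-1}ds\,dt=2\Gamma(1+\gamma)(1-2^{-\gamma}),$$
which gives the constants $c_j(x)$.

(d) By symmetry, assume $x'_j-x_j=|x-x'|=\delta h$. Put $x''=x'-(\delta\wedge1)h\mathbf e_j$. Since $\xi_x=0$ on $\{X_j>x''_j\}$,
$$\|\xi_x-\xi_{x'}\|^2\ge\iint\omega_{x'}(y)\,\omega_{x'}(y')\{\Lambda(x',y\vee y')-\Lambda(x'',y\vee y')\}\,dy\,dy'.$$
Restrict $y$ and $y'$ to $\varphi(x')-h[C,C+1]$, with $C$ large. There $\omega_{x'}\ge c/h$, and the difference in braces is at least $c(\delta\wedge1)$ by (A.1). ■

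Extend the sample to an infinite sequence, and let $n^*$ be an independent Poisson variable with mean $n$. The first $n^*$ observations form a Poisson process $\Pi$ with intensity $\nu$. Put $\widetilde\Pi=\Pi-\nu$ and
$$N(z,y)=k^{-1/2}\,\widetilde\Pi(X\le z,\,Y>y),\qquad Z(z)=\widetilde\Pi\xi_z=\int\omega_z(y)N(z,y)\,dy,$$
$$R(z)=\min\Big\{\frac1{2\sqrt k}\int\omega_z(y)N(z,y)^2dy,\ \frac{C_0}u\Big\},$$
where $C_0>\theta\kappa_2$ is a sufficiently large constant.

**LEMMA A.6.** *Uniformly in $z$, $T_n(z)=\vartheta_z\{Z(z)-R(z)\}+o_p(1/u)$.*

**Proof.** Let $N_n=\sqrt k(\widehat\Lambda-\Lambda)$. By Lemma A.4(a), $|N_n|\le C\sqrt{\log n}\,(1+\Lambda)$ everywhere, with probability tending to one. By (A.4),
$$T_n(z)=\frac{\sqrt m}{\sigma(z,m)}\int(1-S)^{m-1}\Big(N_n-\frac{N_n^2}{2\sqrt k}\Big)dy+O_p\Big(\frac{\log^{3/2}n}{k}+\frac{\log n}{m\sqrt k}\Big).$$
The remainder is $o_p(1/u)$. The weight $\sqrt m(1-S)^{m-1}/\sigma$ equals $\vartheta_z\omega_z+O(1/m)$, and $\sup|N_n|=O_p(\sqrt m)$ by Donsker's theorem. Replacing the weight by $\vartheta_z\omega_z$ therefore costs $O_p(m^{-1/2}+k^{-1/2})=o_p(1/u)$.

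With probability tending to one, $|n^*-n|\le m^{1/4}\sqrt n$. On this event, $\sqrt k\,|N-N_n|(z,y)$ is at most the number of indices $i$ with $|i-n|\le m^{1/4}\sqrt n$ whose observation falls in an upper bracket $A_+$ of $\{X\le z,Y>y\}$. This number is binomial, with mean at most $3m^{-1/4}\sqrt k\,m\mathbb P(A_+)$.

A binomial variable with mean $\bar b$ exceeds $j$ with probability at most $(e\bar b/j)^j$. Take $j=\varepsilon\sqrt k\{1+m\mathbb P(A_+)\}/u$, with $\varepsilon>0$ fixed. The probability is then at most
$$(9um^{-1/4}/\varepsilon)^{\varepsilon\sqrt k/u}\le e^{-c\varepsilon u\sqrt k}.$$
Since $u\sqrt k/\log n\to\infty$, a union bound over the brackets gives
$$\sup\frac{|N-N_n|}{1+\Lambda}=o_p(1/u).$$
By Lemma A.5(b), we may thus replace $N_n$ by $N$. The quadratic term is at most $C(\log n)/\sqrt k\le C_0/u$ with probability tending to one, so its truncation has no effect. ■

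Fix an integer $L\ge1$. Tile $\mathbb R^p$ by cubes of side $Lh/u^2$, called *blocks*, each made of $L^p$ *cells* of side $h/u^2$. For a sign $\epsilon$ and a block or cell $Q$, put
$$A_{Q,\epsilon}=\Big\{\sup_{z\in Q}\epsilon\{Z(z)-R(z)\}>u+s_\epsilon/u\Big\}.$$

We use a change of measure. For points $x,x'$ and signs $\epsilon,\epsilon'$, let $g=(\epsilon\xi_x+\epsilon'\xi_{x'})/2$. Let $\mathbb P_g$ have density $\exp(u\widetilde\Pi g-\psi)$, where
$$\psi=\nu(e^{ug}-1-ug)=\tfrac12u^2\|g\|^2+\tfrac16u^3\nu g^3+o(1).$$
The cubic term is bounded, by (A.6). Under $\mathbb P_g$, the process $\Pi$ is Poisson with intensity $e^{ug}\nu$, and $e^{ug}=1+O(u/\sqrt k)$. With $\zeta=u\widetilde\Pi g-u^2$, every event $A$ satisfies
$$\mathbb P(A)=e^{\psi-u^2}\,\mathbb E_g(e^{-\zeta};A). \tag{A.9}$$

Let $\Pi^\circ=\Pi-e^{ug}\nu$ and $N^\circ=N-\mathbb E_gN$. For a block or cell $Q$ with lower corner $x$ and upper corner $\bar x$, put
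$$D(z)=u\,\Pi^\circ\xi_{x,z},\qquad \Xi=\sup_{z\in Q,\,y\ge0}\frac{|N^\circ(z,y)|}{1+\Lambda(\bar x,y)}.$$

We need two standard inequalities.

The first is Cairoli's inequality (Khoshnevisan, 2002, Ch. 1). Let $M(z)$, $z\le\bar z$, be the compensated Poisson integral of a fixed function over the orthant with vertex $z\in\mathbb R^j$. For every nonnegative convex $\chi$,
$$\mathbb E\sup_z\chi(M(z))^2\le4^j\,\mathbb E\chi(M(\bar z))^2 .$$

The second is the Berry–Esseen inequality, which extends to Poisson integrals by infinite divisibility. If the integrand is bounded by $Ck^{-1/2}$ and the variance is bounded below, the standardized integral is within $Ck^{-1/2}=O(u^{-3})$ of the standard normal law in Kolmogorov distance.

**LEMMA A.7.** *Under $\mathbb P_g$, with constants depending on $L$, the following hold.*

(a) *$\mathbb P_g(\Xi>r)\le Ce^{-r/4}$ for all $r>0$, and every fixed exponential moment of $\sup_Q|D|$ is bounded.*

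(b) *For $z\in Q$,*
$$u\{Z(z)-Z(x)\}=D(z)+\mathfrak d(z)+O(\Xi/u),$$
*where $\mathfrak d$ is deterministic and bounded. If $g=\epsilon\xi_x$, then $\epsilon\,\mathfrak d(x+hw/u^2)=-\sum_jc_j(x)w_j+o(1)$ uniformly in $w\in[0,L]^p$.*

(c) *Let $g_0$ be a restriction of $g$ to a measurable set, with $\|g_0\|\to1$. For every real $b$, the variable $\zeta_0=u\widetilde\Pi g_0-b$ satisfies $\mathbb E_g(e^{-\zeta_0};\zeta_0>0)\le C/u$. If $g=\epsilon\xi_x$, then*
$$u\sqrt{2\pi}\,\mathbb E_g(e^{-\zeta};\zeta>b)\to e^{-b}$$
*locally uniformly in $b$, and the left-hand side is always at most $Ce^{-b}$.*

**Proof.** (a) On $\{y:\Lambda(\bar x,y)\le2^j\}$, the field $N^\circ$ has jumps $k^{-1/2}$ and variance at most $2^{j+1}$. Cairoli's inequality in the $p+1$ parameters $(z,-y)$ gives $\mathbb E_g\sup e^{\pm N^\circ}\le Ce^{C2^j}$ on that set. Hence, for large $r$,
$$\mathbb P_g(\Xi>r)\le C\sum_{j\ge0}e^{C2^j-r2^{j-1}}\le Ce^{-r/4}.$$
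The field $D$ has jumps $O(u/\sqrt k)$ and, by Lemma A.5(c), bounded variance. The same inequality bounds its exponential moments.

(b) Apply $u\widetilde\Pi$ to (A.8). The centered contribution of the last term is $u\int(\omega_z-\omega_x)N^\circ(z,y)\,dy$, which is $O(\Xi/u)$ by Lemma A.5(b). The mean is
$$\mathfrak d(z)=u\,\nu\{(\xi_z-\xi_x)(e^{ug}-1)\}.$$
It is bounded, because $\nu|\xi_z-\xi_x|\le C\sqrt k/u^2$. If $g=\epsilon\xi_x$, then $e^{ug}-1=\epsilon u\xi_x+O(u^2/k)$. Since $\|\xi_z\|=\|\xi_x\|=1$,
$$\epsilon\,\mathfrak d(z)=-\tfrac12u^2\|\xi_z-\xi_x\|^2+O(u/\sqrt k).$$
Now apply Lemma A.5(c).

(c) By Berry–Esseen, $u\widetilde\Pi g_0$ falls in any unit interval with probability at most $C/u$. Summing over unit intervals gives both upper bounds. If $g=\epsilon\xi_x$, then $\zeta/u$ has mean $O(u^2/\sqrt k)=o(1)$ and variance $1+o(1)$. Thus $u\sqrt{2\pi}\,\mathbb P_g(b<\zeta\le r)\to r-b$, and this quantity is at most $C(1+r-b)$. Use dominated convergence in
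$$\mathbb E_g(e^{-\zeta};\zeta>b)=\int_b^\infty e^{-r}\,\mathbb P_g(b<\zeta\le r)\,dr .\qquad\blacksquare$$

For a standard Brownian motion $\mathbb W$, let $H(t)=\mathbb E\exp\sup_{0\le s\le t}\{\sqrt2\,\mathbb W(s)-s\}$. The Pickands constant of Brownian motion is one, that is, $H(t)/t\to1$ as $t\to\infty$ (Leadbetter, Lindgren, and Rootzén, 1983, Ch. 12).

**LEMMA A.8.** *Uniformly over blocks $Q$ with lower corner $x$,*
$$\mathbb P(A_{Q,\epsilon})=q\,e^{\epsilon\mu-s_\epsilon}\Big\{\prod_{j=1}^pH(Lc_j(x))+o(1)\Big\}.$$

**Proof.** By compactness, it suffices to work along a convergent sequence of corners. Take $g=\epsilon\xi_x$, so that $\psi=u^2/2+\epsilon\theta\kappa_1/6+o(1)$. We have $A_{Q,\epsilon}=\{\zeta+M>s_\epsilon\}$, where
$$M=u\sup_{z\in Q}\epsilon\{Z(z)-Z(x)-R(z)\}.$$

For $z\in Q$, direct computation gives $\mathbb E_gN(z,y)=\epsilon uK_x(y)\{1+o(1)\}$. On the event $\Xi\le\sqrt u$, it follows that
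$$N(z,y)=\epsilon uK_x(y)+o(u)\{1+\Lambda(\bar x,y)\}.$$
By Lemma A.5(a,b), $uR(z)=\theta\kappa_2/2+o(1)$ on that event. Lemma A.7(b) then gives
$$M=M^\circ-\frac{\epsilon\theta\kappa_2}2+o(1),\qquad M^\circ=\sup_{w\in[0,L]^p}\Big\{\epsilon D(x+hw/u^2)-\sum_jc_j(x)w_j\Big\},$$
where the $o(1)$ term has a deterministic bound.

Always $|M|+|M^\circ|\le C+2\sup|D|+C\Xi/u$, and $e^{-\zeta}\le e^{M-s_\epsilon}$ on $A_{Q,\epsilon}$. By Cauchy–Schwarz and Lemma A.7(a), the event $\Xi>\sqrt u$ contributes $O(e^{-c\sqrt u})=o(1/u)$ to the expectation in (A.9). The same is true when $M$ is replaced by its approximation.

The variable $\zeta$ depends only on the points of $\Pi$ with $X\le x$, while $M^\circ$ depends only on the others. They are therefore independent. Conditioning on $M^\circ$ and using Lemma A.7(c), we obtain
$$\mathbb P(A_{Q,\epsilon})=q\,\exp\Big\{\frac{\epsilon\theta(\kappa_1-3\kappa_2)}6-s_\epsilon\Big\}\big\{\mathbb E_ge^{M^\circ}+o(1)\big\}.$$
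By Lemma A.1, the exponent equals $\epsilon\mu-s_\epsilon$.

It remains to find the limit of $\mathbb E_ge^{M^\circ}$. Split $D=D_0+\sum_{j=1}^pD_j$. Here $D_j$ collects the points that exceed $x$ in coordinate $j$ only, and $D_0$ those that exceed it in at least two coordinates.

The processes $D_1,\dots,D_p$ are independent, and $D_j$ is a centered process in $w_j$ with independent increments. Its jumps are $O(u/\sqrt k)=o(1)$, and its variance is $2c_j(x)w_j+o(1)$ by Lemma A.5(c). By the martingale functional central limit theorem, it converges to $\sqrt2\,\mathbb W_j(c_j(x)w_j)$, with independent Brownian motions $\mathbb W_j$.

Lemma A.5(c) also shows that $D$ and $\sum_{j\ge1}D_j$ have the same limiting variance at the upper corner. Hence $D_0$ has vanishing variance there, and $\sup|D_0|\to0$ in probability by Cairoli's inequality. The exponential moments in Lemma A.7(a) now give $\mathbb E_ge^{M^\circ}=\prod_jH(Lc_j(x))+o(1)$. ■

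**LEMMA A.9.** *Let $Q$ and $Q'$ be cells whose lower corners satisfy $|x-x'|=\delta h$. With constants independent of $L$,*
$$\mathbb P(A_{Q,\epsilon}\cap A_{Q',\epsilon})\le Cq\,e^{-cu^2(\delta\wedge1)},\qquad \mathbb P(A_{Q,\epsilon}\cap A_{Q',-\epsilon})\le Ce^{-3u^2/4}.$$

**Proof.** Take $g=(\epsilon\xi_x+\epsilon'\xi_{x'})/2$, and let primes refer to $Q'$. Since $0\le R\le C_0/u$, Lemma A.7(b) shows that $A_{Q,\epsilon}\cap A_{Q',\epsilon'}$ implies
$$\zeta+M_1+C(\Xi+\Xi')/u>0,\qquad M_1=C+\sup_Q|D|+\sup_{Q'}|D'| .$$
By (A.9) and Lemma A.7(a), its probability is at most
$$C\exp(-u^2+u^2\|g\|^2/2). \tag{A.10}$$

If the signs differ, then $\|g\|^2\le1/2$ because the kernels are nonnegative. This proves the second bound.

If the signs agree, Lemma A.5(d) gives
$$\|g\|^2=1-\tfrac14\|\xi_x-\xi_{x'}\|^2\le1-c(\delta\wedge1).$$
For $\delta\ge1/u$, (A.10) implies the first bound after decreasing $c$.

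For $\delta<1/u$, we need an extra factor $1/u$ in (A.10). Let $g_0=g\,\mathbb 1(X\le x\wedge x')$. By Lemma A.5(c), $\|g_0-\epsilon\xi_{x\wedge x'}\|\to0$, so $\|g_0\|\to1$. The variable $\widetilde\Pi g_0$ is independent of $(\widetilde\Pi(g-g_0),M_1)$. Conditioning on the latter pair, Lemma A.7(c) gives
$$\mathbb E_g(e^{-\zeta};\zeta+M_1+1>0)\le\frac Cu\,\mathbb E_ge^{M_1}\le\frac Cu .$$
This covers the event $\Xi\vee\Xi'\le\sqrt u$. Its complement contributes $O(e^{-c\sqrt u})$, as in Lemma A.8. ■

**Proof of Theorem 2.** Consider either the family of blocks contained in $\mathcal X$ or the family of blocks meeting $\mathcal X$. The supremum over $\mathcal X$ lies between the suprema over the two unions. Each family has $O(L^{-p}/q)$ members. Let $\mathcal W$ be the number of events $A_{Q,\epsilon}$ that occur in the chosen family. By Lemma A.8, (A.6) and convergence of Riemann sums,
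$$\mathbb E\mathcal W\to I_L\,(e^{\mu-s_+}+e^{-\mu-s_-}),\qquad I_L=\frac{\int_{\mathcal X}\prod_jH(Lc_j(x))\,dx}{L^p\int_{\mathcal X}\prod_jc_j(x)\,dx}.$$
Moreover, $I_L\to1$ as $L\to\infty$.

Recall that $\omega_z(y)=0$ for $y<\varphi(z)-Ch\log m$. By Lemma A.2, $Z(z)$ and $R(z)$ depend only on points with $|X-z|\le Chu^2$. Each event $A_{Q,\epsilon}$ is therefore independent of the collection of all events outside a neighborhood of $O(u^{4p})$ blocks.

In this situation, Theorem 1 of Arratia, Goldstein, and Gordon (1989) states that
$$|\mathbb P(\mathcal W=0)-e^{-\mathbb E\mathcal W}|\le\Sigma_1+\Sigma_2 .$$
Here $\Sigma_1$ sums the products of probabilities over neighboring pairs of events, and $\Sigma_2$ sums the joint probabilities over distinct neighboring pairs.

For fixed $L$, we have $\Sigma_1=O(u^{4p}q)\to0$. To bound $\Sigma_2$, split the blocks into cells and use Lemma A.9. Pairs with opposite signs, and pairs of cells with $\delta\ge1$, contribute $O(u^Ce^{-cu^2})$ in total. For a given block, at most $CL^{p-1}i^p$ pairs consist of a cell inside it and a cell outside it at lattice distance $u^2\delta=i$. Thus
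$$\limsup_n\Sigma_2\le CL^{-p}\sum_{i\ge1}L^{p-1}i^pe^{-ci}\le C/L .$$

Letting $n\to\infty$ and then $L\to\infty$ proves (i) for the field $Z-R$. In particular, $\sup_{\mathcal X}|Z-R|=O_p(u)$. Since $\vartheta_z-1=O(m^{-1/2})=o(u^{-2})$, Lemma A.6 transfers the result to $T_n$.

If $\lambda=0$, Lemma A.4 gives
$$\sup_x|\widehat\sigma(x,m)/\sigma(x,m)-1|=O_p\big(\sqrt{(\log n)/k}\big)=o_p(u^{-2}),$$
which proves (ii). Part (iii) is in Lemma A.1. ■

**Proof of Theorem 3.** Put $\varepsilon_n(x)=\Delta_{\tilde m}(x)+\tilde m^{-\alpha\gamma}$ and $\beta_x=\ell_x^{-\gamma}\Gamma(1+\gamma)$. By definition, $\Delta_{aj}\le a\Delta_j$. On the event that $\varepsilon_n$ is small, (A.5) and $\mathcal B(\alpha)$ therefore give
$$\varphi(x)-\widehat\varphi_j(x)=\beta_xj^{-\gamma}\{1+O(\varepsilon_n)\},\qquad j\in\{\tilde m,\,a\tilde m,\,a^2\tilde m\}.$$
Taking differences, we find $\widehat\gamma_x=\gamma+O(\varepsilon_n)$ and
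$$\widehat B_m(x)=\beta_xm^{-\gamma}\exp\big[O\{\varepsilon_n\log(m/\tilde m)\}\big].$$
Also $B_m(x)=\beta_xm^{-\gamma}\{1+O(\varepsilon_n)\}$. When $\varepsilon_n\log(m/\tilde m)$ is small, Theorem 1(i) gives
$$\frac{\sqrt n}{\sigma(x,m)}\{\widetilde\varphi_m(x)-\varphi(x)\}=T_n(x)+O\big\{\sqrt k\,\varepsilon_n(x)\log(m/\tilde m)\big\}. \tag{A.11}$$

(i) By Lemma A.4(a), $\sqrt k\,\Delta_{\tilde m}(x)=O_p(\sqrt{\tilde m/m})$. Since $\sqrt{\tilde m/m}\,\log(m/\tilde m)\to0$ and (3) holds, the remainder in (A.11) is $o_p(1)$. Apply Theorem 1(ii).

(ii) The preceding expansions are now uniform on $\mathcal X$, and $\sqrt k\sup_x\Delta_{\tilde m}(x)=O_p(\sqrt{\tilde m(\log n)/m})$. Since $u=O(\sqrt{\log n})$, condition (4) makes the remainder in (A.11) uniformly $o_p(1/u)$. Theorem 2(ii) then yields the stated coverage with $u$ in place of $\widehat u$.

Finally, $\widehat\gamma_x\to\gamma$ and $m^\gamma\widehat B_m(x)\to\beta_x$ uniformly in probability. By (A.5), $\sup_{\mathcal X'}|\widehat\varphi_m-\varphi|=O_p(m^{-\gamma})$, so the difference quotients in $\widehat V$ converge uniformly in probability to $\partial_j\varphi$. Hence $\widehat V/V_m\xrightarrow{p}1$. The derivative of $U$ with respect to $\log V$ is $O\{1/U(V)\}$, so $\widehat u-u=o_p(1/u)$. This completes the proof. ■
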